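# Isotonic Regression Decomposes Exactly into Windows of √n Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Luss, Rosset and Shahar solve large isotonic regressions by looking at one window of the data at a time. We ask how large the window must be. For noisy observations of an increasing signal, we prove that the optimal block of an observation, and hence its exact fitted value, is determined by the $\tilde O(\sqrt n)$ observations in a cube around it. The exponent does not depend on the dimension. The result holds for every smooth signal with positive slopes in the plane, and for almost every $C^1$ signal with positive slopes in each dimension $d\ge2$. It covers all but $\tilde O(n^{1/4})$ points of a Gaussian design, and the interior of a uniform design. The size of the cubes is optimal up to logarithmic factors.

## 1 Introduction

Consider observations $(x_i,y_i)$ with $x_i\in\mathbb R^d$, ordered coordinatewise. Their isotonic regression $\hat y$ solves

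$$\text{minimize }\sum_i(\hat y_i-y_i)^2\quad\text{subject to }\hat y_i\le\hat y_j\text{ whenever }x_i\preceq x_j.\tag{1}$$

The solution divides the observations into blocks and fits each block by its mean. Luss, Rosset and Shahar [1] find the blocks by repeatedly cutting a group $\mathcal V$ with mean $\bar y_{\mathcal V}$ along the solution of

$$\text{maximize }\sum_{i\in U}(y_i-\bar y_{\mathcal V})\quad\text{over upper sets }U\text{ of }\mathcal V.\tag{2}$$

When (2) does not fit in memory, their Algorithm 2 solves it on small windows at the bottom and top of $\mathcal V$, deletes the observations whose side is settled, and repeats. They note that the full problem may be needed in the worst case, but that this did not happen in their experiments. This raises a question about the estimator itself: how many observations must be examined together to obtain the fit *exactly*?

Work on (1) has mostly concerned running time, through parametric flows [2], interior point methods [3] and almost linear time flows [4]. Feelders [5] decomposes (1) over the components of the graph of violated constraints, and the segmentation method of [6] is approximate. Statistical work bounds the distance from the fit to the signal [7, 8], which does not make two fits equal. Han and Zhang [9] localize a different estimator, whose max–min formula uses only rectangles. Rebeschini and Tatikonda [10] prove decay of sensitivity for smooth network flow problems under spectral conditions. We know of no earlier exact locality theorem for the solution of (1) on noisy data with $d\ge2$.

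### 1.1 Contribution

A cut through $n$ random points has about $n^{1-1/d}$ points along its surface, which suggests that decomposition loses its value as $d$ grows. We show instead that cubes of side about $n^{-1/(2d)}$, holding about $\sqrt n$ points, suffice. Theorem 5 proves this in every fixed dimension after an arbitrarily small random $C^1$ perturbation of the signal. Theorem 6 removes the perturbation when $d=2$. Theorem 9 shows that the root mean square radius of the blocks has this same order, also for unperturbed linear signals with random slopes.

Two ideas come from the random field Ising model. Raising the field on successive annuli to remove the influence of the boundary is due to Ding and Xia [11], in two dimensions. Averaging a convex energy over a parameter goes back to Aizenman and Wehr [12]. Lemmas 2 and 3 are variants of estimates in [7, 8], proved here in the uniform form we need.

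Section 2 proves locality. Section 3 turns it into two decomposition procedures, Section 4 gives lower bounds, and Section 5 states what remains open.

### Notation

A *box* is a product of intervals, possibly unbounded, and $Q(x,r)$ is the closed cube with center $x$ and half-side $r$. We identify a region with the observations in it. The fit to the observations in a closed box $R$ is $\hat y^R$. A *block* is a level set of a fit. We write $\xi(A)=\sum_{i\in A}\xi_i$ and $L=\log n$. The word *polylog* stands for $L^{O(1)}$, and $\tilde O$ hides such factors. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Throughout, $d\ge2$ is fixed and $n$ is large.

## 2 Locality of the optimal blocks

We first give the model and four lemmas, and then prove the two locality theorems.

### 2.1 Model

The design is a Poisson process of intensity $n\rho$, where $\rho$ is either the uniform density on $[0,1]^d$ or the standard Gaussian density. The number $N$ of points equals $n$ with probability of order $n^{-1/2}$, so statements that hold w.o.p. also hold for $n$ independent points. The responses are

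$$y_i=f(x_i)+g(x_i)+\xi_i,$$

with independent standard normal $\xi_i$. The function $f$ is $C^1$, has $f(0)=0$, and has all partial derivatives in $[\kappa,1/\kappa]$, where $1/\text{polylog}\le\kappa\le1$.

The perturbation is

$$g(x)=\theta\sum_{j\ge1}j^{-2}2^{-j}\sum_{v\in\mathbb Z^d}\omega_{jv}\,\varphi(2^jx-v),\tag{3}$$

where $0\le\theta\le\kappa/6$ and the $\omega_{jv}$ are independent and uniform on $[0,1]$. Here $\varphi(x)=\prod_k\cos^2(\pi x^k/2)$ on $[-1,1]^d$ and $\varphi=0$ elsewhere, so the integer translates of $\varphi$ sum to one. For every $\omega$, the function $g$ is $C^1$ with $|\partial_kg|\le3\theta$. Thus $f+g$ has slopes in $[\kappa/2,2/\kappa]$.

For a constant $C$, set

$$\nu(x)=n\rho(x),\qquad r(x)=L^{C}\nu(x)^{-1/(2d)}.$$

Call $x$ *regular* if $Q(x,r(x))\subseteq[0,1]^d$ in the uniform case, or if $\nu(x)\ge n^{1/4}$ in the Gaussian case. For regular $x$, the intensity on $Q(x,r(x))$ is $(1+o(1))\nu(x)$, so the cube is expected to hold $\tilde O(\sqrt{\nu(x)})\le\tilde O(\sqrt n)$ points. W.o.p. the number of irregular observations is $\tilde O(n^{1-1/(2d)})$ in the uniform case and $\tilde O(n^{1/4})$ in the Gaussian case.

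Observation $i$ is **local** if, for every closed box $R\supseteq Q(x_i,r(x_i))$, its block in $\hat y^R$ equals its block in $\hat y$. That block then lies in $Q(x_i,r(x_i))$, and $\hat y^R_i=\hat y_i$.

### 2.2 Structure

We use three standard facts [13, 14].

- **(a)** An isotonic vector is the fit if and only if, on each of its level sets, the residuals $y_i-\hat y_i$ sum to zero and have nonpositive sum over every upper set. In particular, a union of blocks keeps its values when fitted alone.
- **(b)** The fit is nondecreasing in $y$ and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm.
- **(c)** The fit is continuous and piecewise linear in $y$. For almost every $y$, its Jacobian is the matrix that averages over blocks.

The first lemma compares two fits whose data may differ arbitrarily outside a set $Q$.

**Lemma 1** *Let $\hat y$ and $\hat y'$ be the fits to $y$ on $R$ and to $y'$ on $R'$. Suppose $y\le y'$ on a set $Q\subseteq R\cap R'$.*

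*(i) Fix $t$ and let $D=\{i\in Q:\hat y_i>t\ge\hat y'_i\}$. Suppose no point of $D$ lies above a $j\in R\setminus Q$ with $\hat y_j>t$, or below a $j\in R'\setminus Q$ with $\hat y'_j\le t$. Then $D$ is empty.*

*(ii) Suppose $Q$ is a closed cube, and each $z\in\partial Q$ has a number $c(z)$ such that $\hat y_j\le c(z)$ for all $x_j\preceq z$ and $\hat y'_j\ge c(z)$ for all $x_j\succeq z$. Then $\hat y\le\hat y'$ on $Q$.*

**Proof.** In (i), $D$ is a lower set of $\{\hat y>t\}$ and an upper set of $\{\hat y'\le t\}$. If it is nonempty, (a) gives

$$\sum_Dy_i\ge\sum_D\hat y_i>t|D|\ge\sum_D\hat y'_i\ge\sum_Dy'_i,$$

which contradicts $y\le y'$.

For (ii), let $x_j\preceq x_k$ with exactly one of the two in $Q$. The segment between them meets $\partial Q$ at some $z$, so $\hat y_j\le c(z)\le\hat y'_k$ whenever both values are defined. Hence (i) applies at every $t$. ∎

Put $\Lambda=L^{d+6}$. For a box $B$, let $N(B)$ be its number of points and $\mu(B)=\mathbb EN(B)$.

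**Lemma 2** *The following event $\mathcal E$ holds w.o.p. We have $N\le2n$, all $\|x_i\|_\infty\le L$ and all $|\xi_i|\le L$. Every box satisfies $\mu(B)/2-L^2\le N(B)\le2\mu(B)+L^2$. Every upper or lower set $A$ of the observations in any box satisfies*

$$|\xi(A)|\le\Lambda|A|^{1-1/d}.\tag{4}$$

**Proof.** The first three bounds are tail estimates. For the rest, apply the distribution function in each coordinate, which makes the design uniform. The counts follow from Chernoff bounds for boxes with corners on a grid of mesh $1/n$. Boxes cut out at most $(N+1)^{2d}$ sets of observations, so w.o.p. also $|\xi(B)|\le L\sqrt{N(B)}$ for all $B$.

Let $U$ be an upper set of $\mathbb R^d$ and $B$ a box. Bisect all sides of $B$ a total of $J$ times, where $J\ge0$ is least with $2^{Jd}\ge\mu(B)$. In generation $j$, at most $d2^{j(d-1)}$ cells meet both $U$ and its complement, since each diagonal of cells contains at most one such cell.

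So $U\cap B$ is a disjoint union of $O(2^{j(d-1)})$ whole cells from each generation $j\le J$, and of parts of $O(2^{J(d-1)})$ cells from generation $J$. A whole cell carries noise $O(L^22^{(J-j)d/2})$, and a part carries noise $O(L^3)$. Since $d/2\le d-1$ and $J=O(L)$,

$$|\xi(U\cap B)|=O\big(L^3(\mu(B)+1)^{1-1/d}\big).$$

Now let $A$ be a nonempty upper set in a box, which we may take closed, with top corner $q$. Divide the box into $O(L^d)$ boxes $B$ according to the dyadic size of each $q^k-x^k$, ending with an interval of length at most $1/n$. Boxes that use such a last interval have $\mu(B)\le1$. If any other $B$ contains a point $x$ of $A$, then $A$ contains all observations in $[x,q]$, whose volume is at least that of $B$. So $\mu(B)\le2|A|+2L^2$. Summing over $B$ gives (4). Lower sets are symmetric. ∎

For regular $x$, with $\nu=\nu(x)$, put

$$w=\nu^{-1/(2d)},\qquad \delta=(4d/\kappa+2\Lambda)\,w.$$

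**Lemma 3** *Assume $\mathcal E$. Let $x$ be regular and $Q(z,w)\subseteq R\cap Q(x,r(x))$. Let $G$ be any function that is nondecreasing on $R$ and has slopes at most $4/\kappa$ on $Q(z,w)$. Then the fit $u$ to $G+\xi$ on $R$ satisfies*

$$u_i\le G(z)+\delta\ \text{ if }x_i\preceq z,\qquad u_i\ge G(z)-\delta\ \text{ if }x_i\succeq z.$$

**Proof.** Let $x_i\preceq z$ and $q=z+(w,\dots,w)$, and put $A=\{j\in R:u_j\ge u_i,\ x_j\preceq q\}$. This is an upper set in a box. It contains the observations in $[z,q]$, of which there are at least $\nu w^d/4$. It meets each block in a lower set of that block. By (a) and (4),

$$u_i\le G(q)+\Lambda|A|^{-1/d}\le G(z)+4dw/\kappa+2\Lambda w.$$

The other bound is symmetric. ∎

Call $i$ *undecided at level $t$* if $\hat y^R_i>t\ge\hat y^{R'}_i$ for two closed boxes containing $Q(x_i,r(x_i))$. The next lemma converts closeness of fits into equality of blocks.

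**Lemma 4** *Suppose that for each $t$, w.o.p. no regular observation is undecided at level $t$, with bounds uniform in $t$. Then w.o.p. every regular observation is local.*

**Proof.** Let $\eta=n^{-A}$. A union bound over $t\in\eta\mathbb Z\cap[-n,n]$ shows that w.o.p. $|\hat y^R_i-\hat y_i|\le\eta$ for all regular $i$ and all $R\supseteq Q(x_i,r(x_i))$.

If the two blocks of $i$ differ, some observation $j$ lies in exactly one of them. Fix the design, $i$, $j$, $R$, and all responses except $y_j$. By (c), almost surely $\hat y_j-\hat y_i$ is nondecreasing in $y_j$. So the values of $y_j$ for which $j$ is in the block of $i$ form an interval. The same holds for $\hat y^R$, with an empty interval if $j\notin R$.

The symmetric difference of these intervals consists of at most two intervals. By (c), $\hat y^R_i-\hat y_i$ is monotone on each of them, with slope at least $1/N$ in absolute value. Hence the probability that $y_j$ falls in one of them while $|\hat y^R_i-\hat y_i|\le\eta$ is $O(N\eta)$. Summing over $i$, $j$ and $R$ gives $O(n^{2d+3-A})$, and $A$ is arbitrary. ∎

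### 2.3 Locality in every dimension

By Lemmas 1 and 3, raising the signal by $2\delta$ on the surface of a cube overrides the influence of everything outside it. We use this on many nested cubes.

**Theorem 5** *Let $d\ge2$ and $1/\text{polylog}\le\theta\le\kappa/6$. If the constant $C$ is large enough, then w.o.p. every regular observation is local. The bounds are uniform in $f$.*

**Proof.** Condition on a design and noise satisfying $\mathcal E$. Fix a regular $i$ and a level $t$. Choose the scale $h=2^{-j}$ with

$$\delta L^{2d+3}/\theta\le h<2\delta L^{2d+3}/\theta.$$

Then $1\le j\le L$, so this scale has amplitude $a=\theta j^{-2}h\ge\delta L^{2d+1}$ in (3). Put $\Delta=2\delta/a$ and $M=\lceil L^2\rceil$.

Let $v_0$ be a lattice point nearest to $x_i/h$. For $1\le m\le M$, let $Q_m=Q(hv_0,mh)$, and let $\Omega_m$ be the vector of coefficients $\omega_{jv}$ with $\|v-v_0\|_\infty=m$. Its dimension is $N_m=O(L^{2d})$, so $N_m\Delta\le1/4$. Condition on all other coefficients. Take $C$ so large that $r(x_i)\ge(M+1)h+w$.

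The supports of the bumps give two properties. The signal on $Q_m$ does not depend on $\Omega_{m+1},\dots,\Omega_M$. Adding $\Delta$ to every entry of $\Omega_m$ lowers the signal nowhere, and raises it by exactly $2\delta$ on $\partial Q_m$.

Call $(\Omega_1,\dots,\Omega_m)$ *open* if each of the outcomes $\hat y^R_i>t$ and $\hat y^R_i\le t$ occurs for some choice of $\Omega_{m+1},\dots,\Omega_M$ and of $R\supseteq Q(x_i,r(x_i))$. If $i$ is undecided, all $M$ prefixes are open.

We claim that $(\Omega_1,\dots,\Omega_m)$ and $(\Omega_1,\dots,\Omega_m+\Delta\mathbf 1)$ cannot both be open. Complete each in any way, and call the resulting fits $u$ and $u'$. Let $G$ be the first signal. Lemma 3 holds for both signals, so Lemma 1(ii) applies on $Q_m$ with $c(z)=G(z)+\delta$. It gives $u_i\le u'_i$. So if the first prefix allows a value above $t$, the second forces one. This proves the claim.

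Given $\Omega_1,\dots,\Omega_{m-1}$, the set of $\Omega_m$ that leave the prefix open is therefore disjoint from its translate by $\Delta\mathbf 1$. Both sets lie in $[0,1+\Delta]^{N_m}$, so each has volume at most

$$\tfrac12(1+\Delta)^{N_m}\le\tfrac12e^{1/4}<\tfrac23.$$

Hence $i$ is undecided with probability at most $(2/3)^M$. A union bound over $i$ and Lemma 4 finish the proof. ∎

For fixed $f$ and $\theta$, Markov's inequality and the Borel–Cantelli lemma show that for almost every $g$, the conclusion holds w.o.p. for the *fixed* signal $f+g$. This is our meaning of "almost every $C^1$ signal".

### 2.4 Locality in the plane without perturbation

In the plane, two level curves need only cross on each side of a point to cut it off from distant data. The noise itself is strong enough to produce these crossings.

**Theorem 6** *Let $d=2$ and $\theta=0$, and let $f$ have bounded second derivatives. If $C$ is large enough, then w.o.p. every regular observation is local.*

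**Proof.** By Lemma 4 and the Mecke formula, it suffices to add an observation $i$ at a fixed regular point $x$, and to bound the probability that $\mathcal E$ holds while $i$ is undecided at a fixed level $t$. By Lemma 3 we may assume $|t-f(x)|\le\delta$.

For the Gaussian design, replace each coordinate $z^k$ by $x^k+(\Phi(z^k)-\Phi(x^k))/\Phi'(x^k)$, where $\Phi$ is the normal distribution function. This preserves the order and boxes, and has derivative $1+o(1)$ on $Q(x,r(x))$. For either design, then, the intensity near $x$ is exactly $\nu$, and there $f$ has slopes in $[\kappa/2,2/\kappa]$ and polylog second derivatives. The proof of Lemma 3 applies unchanged in these coordinates.

Put

$$\ell=\delta L^{C'},\qquad \ell'=11\ell/\kappa^2,\qquad \Delta=L\delta^2/(\kappa\ell).$$

Since $\nu\delta^4$ is polylog, we can fix $C'$ so that

$$\Delta\le\delta,\qquad\Delta^2\nu\ell'\delta/\kappa^2\le L^{-5}.\tag{5}$$

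A *cell* is a square $W=Q(p,\ell')\subseteq Q(x,r(x)/4)$ with $f(p)=t$. Let $\lambda$ be the affine function tangent to $f$ at $p$. On $W$ we have $|f-\lambda|=\tilde O(w^2)\le\Delta/8$.

*Step 1: barriers.* For a square $P\subseteq W$ of half-side $\ell$, let $P^\circ$ be the concentric closed square of half-side $\ell-10\delta/\kappa$. Set

$$\psi(z)=\big(5\delta-\tfrac\kappa2\operatorname{dist}_\infty(z,\partial P^\circ)\big)_+.$$

The functions $\lambda\pm\psi$ are nondecreasing. Let $u^\pm$ be the fits to $\lambda\pm\psi+\xi$ on $P$. Call $P$ *good at level $t'$* if some $j\in P^\circ$ satisfies

$$u_j^++\Delta/8\le t'<u_j^-+7\Delta/8.\tag{6}$$

This depends only on the data in $P$.

*Step 2: each cell contains a deterministic square that is good at level $t$ with probability at least $p_0=1/\text{polylog}$.* First center $P$ at $p$ and assume $\mathcal E$. We have $u^+\ge u^-$, and fitting preserves sums, so

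$$\sum_P(u^+_j-u^-_j)=2\sum_P\psi(x_j)=O(\nu\ell\delta^2/\kappa)=O(\nu\ell^2\Delta/L).$$

Thus at least $\nu\ell^2$ points of $P^\circ$ have $u^+_j-u^-_j\le\Delta/2$. For each of them, (6) defines an interval of levels of length at least $\Delta/4$. By Lemma 3 this interval lies within $7\delta$ of $\lambda(x_j)$.

A strip $\{|\lambda-t'|\le7\delta\}\cap P$ is covered by $O(\ell/\delta)$ boxes of area $O(\delta^2/\kappa^2)$. So each level belongs to $O(\nu\ell\delta/\kappa^2)$ of the intervals. Their union therefore has length at least a constant times $\kappa^2\ell\Delta/\delta$, and it lies within $5\ell/\kappa$ of $t$.

By averaging, $P$ is good with probability $1/\text{polylog}$ at some deterministic level $t'$ in this range. Translate $P$ by $(t-t')/\partial_1\lambda$ along the first axis. It stays inside $W$, and the law of $(u^+,u^-)$ shifts by $t-t'$. This is the required square.

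*Step 3: a good square produces a crossing.* Call a noise vector *tame* if it is within $\delta$, in supremum norm, of one for which $\mathcal E$ holds. By (b), Lemma 3 holds for tame noise with $2\delta$ in place of $\delta$. Let $T=\{j\in W:|f(x_j)-t|\le4\delta\}$.

Suppose $P$ is good at level $t$ for a tame noise $\xi$, with witness $j$. Let $\xi'$ be tame and equal to $\xi+\Delta1_T$ on $W$. Let $u$ and $u'$ be the fits to $f+\xi$ and $f+\xi'$ on any two boxes containing the original cube around $x$. We claim that

$$u_j\le t<u'_j.\tag{7}$$

Let $u''$ be obtained from $u'$ by also adding $\Delta$ to the data on $P\setminus T$. Then $u'\le u''\le u'+\Delta$. Since $\psi=5\delta\ge4\delta+\Delta$ on $\partial P^\circ$, Lemmas 3 and 1(ii) give

$$u\le u^++\Delta/8,\qquad u''\ge u^-+7\Delta/8\qquad\text{on }P^\circ.$$

So $u_j\le t<u''_j$. On $P\setminus T$, both $u'$ and $u''$ are within $3\delta$ of $f$, and hence lie on the same side of $t$. Elsewhere their data agree. Lemma 1(i), applied to the pair $(u'',u')$ on the complement of $P\setminus T$, shows that $\{u''>t\}=\{u'>t\}$. This proves (7).

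*Step 4: iteration.* Let $M=\lceil L^2/p_0^2\rceil$. For $1\le m\le M$, center cells $W_{\pm m}$ on the curve $\{f=t\}$ at first coordinates $x^1\pm100m\ell'/\kappa^2$. The curve has slope between $-4/\kappa^2$ and $-\kappa^2/4$. Hence $W_{-M},\dots,W_{-1},x,W_1,\dots,W_M$ run from northwest to southeast, with disjoint projections on both axes. They fit in $Q(x,r(x)/4)$ when $C$ is large.

Let $T_m$ be the union of the sets $T$ of $W_m$ and $W_{-m}$. It contains a square of half-side $\kappa\delta$, and it can be covered by boxes as in Step 2. So on $\mathcal E$, using (5),

$$4L^2/\delta^2\le\nu\kappa^2\delta^2\le|T_m|\le L^{-4}/\Delta^2.\tag{8}$$

Put $\zeta_m=\xi(T_m)/\sqrt{|T_m|}$. Condition on the design and on the component of the noise orthogonal to all the $1_{T_m}$. The $\zeta_m$ remain independent standard normals, and w.o.p. they lie in $[-L,L]$. We may assume that $\mathcal E$ holds for some $\zeta\in[-L,L]^M$. By (8), every $\zeta$ in this cube then gives tame noise.

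Let $\mathcal G_m$ be the set of $\zeta_m\in[1-L,L-1]$ for which the chosen squares in both $W_{\pm m}$ are good at level $t$. Let $p_m$ be its Gaussian measure, with $p_m=0$ if (8) fails. Before conditioning, the $p_m$ depend on disjoint regions. They are therefore independent, and $\mathbb Ep_m\ge p_0^2/2$.

Define open prefixes $(\zeta_1,\dots,\zeta_m)$ as in Theorem 5, with completions in $[-L,L]$. Put $\sigma_m=\Delta\sqrt{|T_m|}\le L^{-2}$. We claim that if $\zeta_m\in\mathcal G_m$, the prefixes ending in $\zeta_m$ and in $\zeta_m+\sigma_m$ are not both open.

Let $u$ and $u'$ be fits for completions of these two prefixes. Let $Q$ be the rectangle whose northwest and southeast corners are the two witnesses. It contains $x$ and misses all later cells, so the data are ordered on $Q$. A point outside $Q$ that lies below a point of $Q$ lies below a witness, so it has $u\le t$ by (7). Likewise, a point outside $Q$ that lies above a point of $Q$ has $u'>t$. By Lemma 1(i), $u_i>t$ implies $u'_i>t$, which proves the claim.

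Shifting by $\sigma_m$ changes the Gaussian density on $[-L,L]$ by a factor of at most 2. So, given the earlier coordinates, the values of $\zeta_m\in[-L,L]$ for which the prefix is not open have measure at least $p_m/3$. Apart from the negligible event that some $|\zeta_m|>L$, the probability that $\mathcal E$ holds and $i$ is undecided is thus at most

$$\mathbb E\prod_m(1-p_m/3)\le(1-p_0^2/6)^M\le e^{-L^2/6}.\qquad∎$$

## 3 Exact solutions from small windows

In this section the design is Gaussian and either Theorem 5 or Theorem 6 applies. The same procedures work for the uniform design, except that the window of irregular observations then has size $\tilde O(n^{1-1/(2d)})$.

### 3.1 Independent subproblems

Choose a maximal set of regular observations $a$ whose cubes $Q(x_a,r(x_a)/2)$ are disjoint. The *windows* are the cubes $W_a=Q(x_a,3r(x_a))$, together with the set $W_0$ of irregular observations.

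The function $r$ varies by a factor $1+o(1)$ over these distances. So each regular $i$ can be assigned to a window $W_a\supseteq Q(x_i,r(x_i))$. Comparing volumes shows that each point lies in $O(1)$ windows.

---

**Algorithm 1** Isotonic regression by windows

---

**Require:** Observations, windows, and the assignment of regular observations to windows.

1. **for all** cubes $W_a$, independently, **do**
2. &emsp;Solve (1) on $W_a$.
3. &emsp;Record the block and value of each observation assigned to $W_a$.
4. **end for**
5. Solve (1) on the observations that lie in no recorded block.
6. **return** all blocks and their values.

---

**Corollary 7** *W.o.p., every block lies in a window and Algorithm 1 returns the exact solution of (1). Each subproblem has $\tilde O(\sqrt n)$ observations, and their total size is $O(n)$.*

**Proof.** By locality, the recorded blocks are exactly the optimal blocks that contain a regular observation. What remains is a union of optimal blocks inside $W_0$, so (a) applies to it. The sizes follow from Lemma 2 and the bounded overlap. ∎

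The output can be verified without trusting the model. By (a), it is optimal whenever the returned blocks partition the data and their values are isotonic.

### 3.2 Minorant and majorant elimination

Algorithm 2 of [1] takes as its windows the first and last $k$ remaining observations in a fixed topological order. The choice of order matters. Suppose the first half of the order contains $k$ points from the upper side of the optimal cut, and the second half contains $k$ points from the lower side. By induction each window stays in its own half, so none of these points is ever deleted. For the signal $\sum_kx^k$ sorted by first coordinate, Lemma 3 shows that this happens for all $k\le cn$, with a constant $c>0$.

With our windows, the same elimination rule does not stall.

**Proposition 8** *W.o.p. the following holds for every union $\mathcal V$ of two or more blocks. Cycle through the windows. In each, take the largest lower set $J$ of the remaining observations that the window contains. Solve (2) on $J$ with the original weights $y_i-\bar y_{\mathcal V}$, and delete the lower side. Then do the same for upper sets. This process deletes all of $\mathcal V$ and produces its optimal cut.*

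**Proof.** Almost surely there are no ties. By (a), the lower side of the optimal cut consists of the blocks with value below $\bar y_{\mathcal V}$. Proposition 3 of [1] states that the lower side of the solution on a lower set belongs to the lower side of the full solution and may be deleted. The same holds for upper sets. So only progress needs proof.

Among the blocks with value below $\bar y_{\mathcal V}$ that are not yet fully deleted, let $B$ have the least value. Its remaining part $B'$ is an upper set of $B$ and a lower set of the remaining observations. So $B'\subseteq J$ when a window containing $B$ is visited.

If the upper side $U$ of $J$ met $B'$, then $U\cap B'$ would be an upper set of $B$, and would have negative weight by (a). Removing it from $U$ would improve the cut. Hence all of $B'$ is deleted. Blocks above the mean are symmetric. ∎

Every group formed by the partitioning algorithm is a union of blocks [1, Theorem 1], and a single block fits in a window. The whole method of [1] can therefore be run with $\mathit{MAXSIZE}=\tilde O(\sqrt n)$.

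## 4 Optimality of the window size

Let $\bar x_{B(i)}$ be the mean of the covariates in the block of $i$, and let

$$S=\sum_i\|x_i-\bar x_{B(i)}\|_2^2.$$

We compute the order of $S$ by recognizing it as the curvature of the training loss with respect to the slopes of the signal.

**Theorem 9** *Take either design, $\kappa=L^{-d(d+8)}$ and any $0\le\theta\le\kappa/6$. Let $f(x)=\beta\cdot x$, with $\beta$ uniform on $[\kappa,1/\kappa]^d$. Then*

$$n^{1-1/d}/\text{polylog}\ \le\ \mathbb ES\ \le\ n^{1-1/d}\,\text{polylog}.$$

**Proof.** Write $F=f+g$, and put

$$\gamma(\beta)=\tfrac12\|\xi\|^2-\tfrac12\|y-\hat y\|^2=\max_{u\text{ isotonic}}\Big\{\langle\xi,u-F\rangle-\tfrac12\|u-F\|^2\Big\}.$$

Squared distance to a convex cone is convex and $C^1$, so $\gamma$ is concave and $C^1$. Its derivative is $\partial_k\gamma=\langle x^k,\hat y-y\rangle$, which is nonnegative because the vector $x^k$ of $k$th coordinates is isotonic. By (c), $\partial_k^2\gamma=-S_k$ almost everywhere, where $S_k$ is the contribution of coordinate $k$ to $S$. With $\Gamma(\beta)=\mathbb E[\gamma\mid\beta]$ and the other slopes fixed,

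$$\int_\kappa^{1/\kappa}\mathbb E[S_k\mid\beta]\,d\beta_k=\partial_k\Gamma\big|_{\beta_k=\kappa}-\partial_k\Gamma\big|_{\beta_k=1/\kappa}.\tag{9}$$

We first show that for $\beta\in[\kappa/2,1/\kappa]^d$,

$$0\le\Gamma(\beta)\le O\Big(\Lambda L\,\big(\textstyle\prod_k\beta_k\big)^{1/d}\,n^{1-1/d}\Big).\tag{10}$$

The choice $u=F$ gives the left side. For the right side we may assume $\mathcal E$, since $\gamma\le\|\xi\|^2/2$ makes its complement negligible. Cover $[-L,L]^d$ by $m\le\prod_k(3L\beta_k/\kappa)$ disjoint boxes with sides $\kappa/\beta_k$. Dropping the constraints between boxes can only increase $\gamma$.

On one box $B$, subtract a constant so that $0\le F\le\eta$, where $\eta=2d\kappa$. Then $(u_i-F_i)^2\ge(|u_i|-\eta)_+^2$. With $A_s=\{u>s\}$, the positive part of $u$ contributes at most

$$\int_0^\infty\big(\xi(A_s)-(s-\eta)_+|A_s|\big)\,ds.$$

By (4), the integrand is at most $\Lambda N(B)^{1-1/d}$ for $s\le2\eta$, at most $\Lambda^d\eta^{1-d}$ for $s>2\eta$, and nonpositive for $s>\eta+\Lambda$. The negative part of $u$ is symmetric. Applying (4) to the sets $\{F>s\}$ gives $|\langle\xi,F\rangle|\le\eta\Lambda N(B)^{1-1/d}$. So the box contributes at most $5\eta\Lambda N(B)^{1-1/d}+\text{polylog}$. Since $\sum_BN(B)^{1-1/d}\le m^{1/d}N^{1-1/d}$ and $m$ is polylog, (10) follows.

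Next, there is a constant $c>0$ such that

$$\Gamma(\beta)\ge cn^{1-1/d}\quad\text{when all }\beta_k\ge1.\tag{11}$$

Let $I$ be the set of points with no other point within supremum distance $n^{-1/d}$. Then $\mathbb E|I|\ge e^{-2^d}n$. The slopes of $F$ are at least $1/2$, so the vector $u=F+\frac14n^{-1/d}\operatorname{sign}(\xi)1_I$ is isotonic. Substituting it gives (11).

For the upper bound on $\mathbb ES$, concavity and $\Gamma\ge0$ at $\beta_k=\kappa/2$ bound (9) by $(2/\kappa)\,\Gamma|_{\beta_k=\kappa}$. This is $\tilde O(n^{1-1/d})$ by (10).

For the lower bound, let $\beta_2,\dots,\beta_d\in[1,2]$, an event of probability $1/\text{polylog}$. Regard $\Gamma$ as a function of $\beta_1$. Since $\Lambda L\kappa^{1/d}=1/L$, concavity, (10) and (11) give

$$\Gamma'(\kappa)\ge\Gamma(1)-\Gamma(\kappa)\ge(c-o(1))\,n^{1-1/d},\qquad \Gamma'(1/\kappa)\le\frac{\Gamma(1/\kappa)}{1/\kappa-1}=o(n^{1-1/d}).$$

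Now apply (9). ∎

It follows that the exponent in Theorem 5 cannot be improved in any dimension. Suppose the theorem held for the Gaussian design with $r(x)=L^C\nu(x)^{-a}$, for some $1/(2d)<a<1/2$. Then

$$\mathbb ES=\tilde O\Big(n^{1-2a}\int\rho^{1-2a}+n^{1/4}\Big),$$

which contradicts Theorem 9. In the plane, windows of other shapes do not help either.

**Proposition 10** *Let $d=2$. With probability $1-o(1)$, some block has at least $\sqrt n/\text{polylog}$ observations, and minorant and majorant elimination on that block deletes nothing unless the window holds all of it.*

**Proof.** By (c) and Gaussian integration by parts, the expected number of blocks is $\mathbb E\langle\xi,\hat y\rangle$, as in [14]. On $\mathcal E$, applying (4) to the sets $\{\hat y>s\}$ and $\{\hat y<-s\}$ gives $\langle\xi,\hat y\rangle\le2\|y\|_\infty\Lambda\sqrt N=\tilde O(\sqrt n)$. The complement of $\mathcal E$ is negligible. Markov's inequality then gives the first claim.

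For the second, by (a) and the absence of ties, every nonempty proper lower set of a block has positive weight in (2). Every nonempty proper upper set has negative weight. ∎

## 5 Conclusion

Isotonic regression is defined by one global program, yet in the models above its exact value at a regular point is determined by about $\sqrt n$ neighbors, whatever the dimension. This gives a guarantee for the elimination rule of [1] when its windows are chosen geometrically, and it allows the fit to be assembled from independent subproblems.

The results have four limits. For $d\ge3$ we prove exact locality only for almost every signal; for unperturbed linear signals we have only the mean square result of Theorem 9. Also for $d\ge3$, the lower bound concerns cubes, and thinner windows may hold fewer points. The boundary layer of the uniform design is left as one larger subproblem. Finally, our powers of $\log n$ are large, so the theorems identify the growth rate of the window but not a practical value for it.
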